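# Erlang and Weibull Alarms versus Phase-Type Alarms in Mean-Payoff Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameter synthesis for continuous-time Markov chains with alarms (ACTMCs) tunes each alarm within a prescribed family of distributions. We ask how much this prescription costs when the alarm could instead be any phase-type distribution with $k$ phases. We consider a localized alarm with an unrestricted scale parameter, and measure the worst ratio of mean-payoffs over all strongly connected ACTMCs with non-negative costs. The Erlang family with $k$ phases is optimal among acyclic $k$-phase alarms, but a cyclic alarm can beat it by a factor exponential in $k$. For $k\ge3$, no number of Erlang phases removes the loss, and for $\varepsilon\le 2^{-k}$ the number needed for ratio $1+\varepsilon$ is $\Theta(k^2\log(1/\varepsilon))$. In contrast, a Weibull family of shape $O(k\log k)$ loses nothing, and shape at least $k$ is necessary. In particular, every $k$-phase distribution is a scale mixture of Weibull distributions of one shape $O(k\log k)$. The upper bounds rest on a higher-order form of the steepest increase theorem of O'Cinneide and Yao.

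## 1 Introduction

*Continuous-time Markov chains with alarms (ACTMCs)* describe systems in which exponentially distributed events compete with generally distributed timers. Baier, Dubslaff, Korenčiak, Kučera and Řehák [3] gave an algorithm that synthesizes alarm parameters with nearly optimal *mean-payoff*, i.e., long-run average cost. It applies to *localized* alarms, which are always set in the same state. Each alarm ranges over a one-parameter family, such as the Dirac, uniform or Weibull distributions.

The choice of the family is left to the designer. When the timer has to be a finite Markov chain itself, the customary choice is the Erlang family, which has the least variance for a given mean and number of phases [1]. However, a chain with $k$ phases has about $k^2$ parameters, and small variance is not the same as small cost.

**Motivating example.** A server works in rounds of about one time unit, counted from its last restart. Restarts are expensive, so they should happen about once in $j$ rounds, and they do least harm between two rounds. The restart timer has $k$ phases.

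An Erlang timer with mean $j$ has standard deviation $j/\sqrt k$. A *ring timer* instead runs through all phases once per round, and rings with probability $1/j$ at the end of each lap. Its variance is far larger, but the end of its $j$-th lap has standard deviation only $\sqrt{j/k}$. For $k=2500$ and $j=25$, these two deviations are $0.5$ and $0.1$ rounds. An Erlang timer needs $jk$ phases to be equally precise, and the laps stay distinguishable until $j$ is of order $k$. This suggests that $k$ phases in a ring can do the work of about $k^2$ phases in a line, and leads to our question:

> *Which one-parameter families are as good as every timer with $k$ phases, whatever system the timer controls?*

**Contribution.** Our results concern a localized alarm in a strongly connected ACTMC with non-negative costs. The scale parameter ranges over $(0,\infty)$. We first characterize when a family achieves, in every such system, at most $1+\varepsilon$ times the mean-payoff of a given distribution (Theorem 1). We then prove the following.

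- The Erlang family with $k$ phases is as good as every *acyclic* $k$-phase timer (Corollary 1). It can be worse than a ring timer with $k$ phases by a factor $e^{\Omega(k)}$ (Theorem 4).
- For $k\ge3$, the worst relative loss of the Erlang family with $N$ phases against $k$-phase timers is positive for every $N$. It equals $\exp(-\Theta(N/k^2))$ once $N$ exceeds a constant multiple of $k^3$ (Theorems 2 and 4).
- A Weibull family of shape $O(k\log k)$ is as good as every $k$-phase timer. This is optimal up to the logarithmic factor (Theorem 3).

The upper bounds do not depend on the size, rates or costs of the system. Their absolute constants are large, and we have not tried to optimize them.

**Related work.** Synthesis within a fixed family is studied in [7,11] for Dirac alarms and in [3] for general families. Aldous and Shepp [1] proved that the Erlang distribution minimizes the variance, and O'Cinneide [12] extended this to the convex order. These results compare convex functions of the ringing time, whereas the costs generated by an ACTMC need not be convex. Matrix-exponential distributions of order $k$ can have relative variance $O(k^{-2})$ [4], but such distributions are not realized by Markov chains with $k$ phases.

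The closest earlier result is the *steepest increase theorem* of O'Cinneide [13] and Yao [16], which He et al. [10] used to derive moment bounds. It amounts to saying that every $k$-phase distribution is a scale mixture of the Beta$(k,1)$ distribution. That kernel has a jump, and the theorem controls one derivative of the density. Erlang and Weibull mixtures require control of all derivatives.

Ring timers are known as feedback Erlang distributions, and their non-real poles are known to rule out a finite acyclic representation (see [8]). The extremal position of these poles goes back to Dmitriev and Dynkin [9]. Our lower bounds are quantitative and also cover infinite mixtures. Work on scaled phase-type distributions, such as [2], uses phase-type distributions as mixing kernels, while here they are the distributions to be represented. Theorem 1 follows the pattern of Blackwell's comparison of experiments [5]. We also use an inequality of Bloomfield [6] and Williamson's representation of multiply monotone functions [15], and include short proofs of both.

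## 2 Preliminaries

A function $\psi$ on $(0,\infty)$ is *completely monotone* if $(-1)^j\psi^{(j)}\ge0$ for all $j\ge0$. By Bernstein's theorem, these are the Laplace transforms of non-negative measures on $[0,\infty)$. They are closed under sums and products. We write $\|\cdot\|$ for the total variation norm of a measure, which is the $L^1$ norm of its density. Inequalities between matrices are entrywise.

### 2.1 Continuous-time Markov chains with alarms

We follow [3], but allow state-dependent exit rates, which is equivalent by uniformization. An ACTMC has a finite state set, exponentially distributed *delay transitions*, and finitely many alarms. An alarm $\mathsf a$ has a set $S_{\mathsf a}$ of states where it is enabled, a probability matrix $P_{\mathsf a}$, and an *alarm distribution*, i.e., a distribution on $(0,\infty)$ with finite mean. The sets $S_{\mathsf a}$ are pairwise disjoint.

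**Operational behavior.** The alarm is *set*, i.e., a new ringing time is drawn, whenever a state of $S_{\mathsf a}$ is entered from outside $S_{\mathsf a}$ or by an alarm transition. The timer keeps running during delay transitions inside $S_{\mathsf a}$ and is discarded when $S_{\mathsf a}$ is left. If it expires in state $s$, an *alarm transition* is taken according to $P_{\mathsf a}(s,\cdot)$. The alarm is *localized* if all transitions that set it lead to the same state. The ACTMC is *strongly connected* if the graph of its transitions is.

**Costs and mean-payoff.** States carry non-negative cost rates, and transitions carry non-negative instant costs. A *model* is a strongly connected ACTMC with costs and a distinguished localized alarm $\mathsf a$, with $S_{\mathsf a}\neq\emptyset$, whose distribution is left open. The other alarms are arbitrary. We write $\mathrm{MP}(G)$ for the long-run average cost when $\mathsf a$ has distribution $G$.

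Let $\mathrm{Cost}(\tau)\ge0$ and $\mathrm{Time}(\tau)>0$ be the expected cost and time between two consecutive settings of $\mathsf a$, given that the first one draws the ringing time $\tau$. These functions do not depend on $G$. Both are $O(1+\tau)$. Indeed, the timer runs for time at most $\tau$, after which strong connectedness bounds the expected cost and time until the next setting. Since $\mathsf a$ is localized, its settings are regeneration points, and the renewal-reward theorem gives

$$\mathrm{MP}(G)=\frac{\int \mathrm{Cost}\,dG}{\int \mathrm{Time}\,dG}.\tag{1}$$

### 2.2 Scale families and phase-type distributions

If $X$ has an alarm distribution, the distributions $F[d]$ of $dX$, $d>0$, form a *scale family* $F$. An *$F$-mixture* is a measure $\int F[x]\,\nu(dx)$, where $\nu$ is a finite non-zero measure on $(0,\infty)$. We do not require total mass one.

The *Erlang family* $\mathrm{Erl}_N$ is generated by the density $t^{N-1}e^{-t}/(N-1)!$. The *Weibull family* $\mathrm{Wei}_K$ is generated by $Kt^{K-1}e^{-t^K}$. Their mixtures are exactly the finite non-zero measures with densities

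$$t^{N-1}\psi(t)\qquad\text{and}\qquad t^{K-1}\psi(t^K),\tag{2}$$

respectively, where $\psi$ is completely monotone.

A *$k$-phase distribution* is the law of the absorption time of a continuous-time Markov chain with at most $k$ transient states, started from a distribution on those states. It is *acyclic* if the chain can be chosen without cycles. We use the following result.

**Steepest increase theorem** (O'Cinneide [13], Yao [16]; see also [10]). *If $g$ is the density of a $k$-phase distribution, then $g(t)/t^{k-1}$ is non-increasing on $(0,\infty)$.*

## 3 Replacing phase-type alarms

Let $\varepsilon\ge0$. A scale family $F$ *replaces* an alarm distribution $G$ *with loss $\varepsilon$* if in every model there is $d>0$ such that

$$\mathrm{MP}(F[d])\le(1+\varepsilon)\,\mathrm{MP}(G).$$

Several localized alarms can be replaced one after another, and the factors $1+\varepsilon$ multiply.

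### 3.1 A characterization by mixtures

**Theorem 1.** *A scale family $F$ replaces $G$ with loss $\varepsilon$ if and only if some $F$-mixture $H$ satisfies $G\le H\le(1+\varepsilon)G$.*

*Proof.* Let $H$ be such a mixture and put $\gamma=(1+\varepsilon)\mathrm{MP}(G)$. By (1), $\int(\mathrm{Cost}-\gamma\,\mathrm{Time})\,dH\le0$. Hence the same inequality holds for some $F[d]$, which means $\mathrm{MP}(F[d])\le\gamma$.

Now suppose that there is no such mixture. We work with measures on the compact interval $[0,\infty]$ in the weak-* topology. Let $F[0]$ and $F[\infty]$ be the unit masses at $0$ and $\infty$, so that $d\mapsto F[d]$ is continuous on $[0,\infty]$. The probability mixtures of these measures form a compact convex set, and the cone it spans is closed. The set $J=\{H:G\le H\le(1+\varepsilon)G\}$ is compact and convex. It is disjoint from the cone, because its members have no mass at $0$ or $\infty$.

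By separation, there is a continuous $\psi$ with $\int\psi\,dF[d]\ge0$ for all $d$ and $\int\psi\,dH<0$ for all $H\in J$. Taking $H=(1+\varepsilon\mathbf 1_{\psi>0})G$ gives $(1+\varepsilon)\int\psi^+dG<\int\psi^-dG$. Add the same small constant to $\psi^+$ and $\psi^-$, and rescale both by the same factor. This yields continuous $\varphi_1,\varphi_2\colon[0,\infty]\to(0,1)$ for which $\varrho(H)=\int\varphi_1dH/\int\varphi_2dH$ satisfies

$$(1+\varepsilon)\varrho(G)<1\le\varrho(F[d])\qquad\text{for all }d.$$

It remains to construct models in which $\mathrm{MP}$ approximates $\varrho$ uniformly. Take $S_{\mathsf a}=\{1,\dots,n\}$ and two further states *slow* and *fast*, which lead to $n$ with rates $1/M$ and $1$. In state $j$, the counter decreases with rate $j$. Counting stops when the alarm rings or the counter reaches $0$. If it stops at value $j$, put $t_j=\ln(n/j)$, with $t_0=\infty$. The stopping transition costs $M\varphi_1(t_j)$. It leads to *slow* with probability $\varphi_2(t_j)$ and to *fast* otherwise. There are no other costs.

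Given the ringing time $\tau$, the final counter value is binomial with parameters $n$ and $e^{-\tau}$. So the expectation $\varphi_{i,n}(\tau)$ of $\varphi_i(t_j)$ is a Bernstein polynomial in $e^{-\tau}$, and it converges uniformly to $\varphi_i$. Moreover,

$$\mathrm{Cost}=M\varphi_{1,n},\qquad 0\le\mathrm{Time}-M\varphi_{2,n}\le n+1.$$

Since $\varphi_2$ is bounded away from zero, it suffices to take first $n$ and then $M$ large. ∎

For example, the Dirac family replaces every distribution without loss. The classical independence property of gamma variables gives another example.

**Corollary 1.** *$\mathrm{Erl}_k$ replaces every acyclic $k$-phase distribution without loss.*

*Proof.* Conditioned on the path through the phases, the absorption time is $\sum_{i\le k}c_iE_i$, with independent standard exponentials $E_i$ and $c_i\ge0$ not all zero. The Erlang variable $S=\sum_iE_i$ is independent of $(E_i/S)_{i\le k}$. Hence $S\cdot\sum_ic_iE_i/S$ is distributed as an $\mathrm{Erl}_k$-mixture. ∎

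### 3.2 Erlang alarms

Let $\varepsilon(k,N)\in[0,\infty]$ be the infimum of all $\varepsilon$ such that $\mathrm{Erl}_N$ replaces every $k$-phase distribution with loss $\varepsilon$. We also consider

$$\Delta(k,N)=\sup_G\,\inf_H\|G-H\|,$$

where $G$ ranges over $k$-phase distributions and $H$ over $\mathrm{Erl}_N$-mixtures. By Theorem 1, $\Delta(k,N)\le\varepsilon(k,N)$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that for all $k\ge2$,*

$$\Delta(k,N)\le Ce^{-cN/k^2}\ \text{ for all }N\ge1,\qquad \varepsilon(k,N)\le e^{-cN/k^2}\ \text{ for all }N\ge Ck^3.$$

*Proof (Sketch).* We split the time interval into parts and apply the steepest increase theorem to each part. This shows that, for every $m$, a $k$-phase density is a scale mixture of the kernel $x^{km}(1-x)_+^{m-1}$. That kernel is within $e^{-m}$ of an Erlang mixture with $O(k^2m)$ phases, which bounds $\Delta$.

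Theorem 1 requires a small *relative* error at every time, also where the density decays quickly. We therefore write the density as a sum of terms $e^{-\lambda t}f(t)$, where $f$ never drops by more than a factor $e^{O(k)}$. Multiplication by $e^{-\lambda t}$ preserves Erlang mixtures, and the factor $e^{O(k)}$ is absorbed once $m$ is a large multiple of $k$. The complete proof is in Appendices A and B. ∎

### 3.3 Weibull alarms

**Theorem 3.** *There is an absolute constant $C$ such that for all $k\ge2$ and $K\ge Ck\ln k$, every $k$-phase distribution is a $\mathrm{Wei}_K$-mixture, and hence is replaced by $\mathrm{Wei}_K$ without loss. If $K<k$, then $\mathrm{Wei}_K$ does not replace an Erlang distribution with $k$ phases with any finite loss.*

*Proof (Sketch).* By (2), we have to determine the signs of all derivatives with respect to $s=t^K$. In the splitting argument, the $j$-th derivative uses a fraction $O(k/(jK))$ of the time interval. So shape $O(k\log k)$ pays for polynomially many derivatives. After these, the remaining function is a large negative power of $s$ times a slowly varying factor. A saddle-point estimate shows that its inverse Laplace transform is positive. The complete proof is in Appendices A and C. ∎

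## 4 Evaluation on the ring timer

We now use the timer of the motivating example to show that the rate in Theorem 2 is optimal. It has $k$ phases of rate $1$, and after each lap it continues with probability $q\in(0,1)$. Its distribution $G$ has density and Laplace transform

$$g(t)=(1-q)\sum_{i\ge1}q^{i-1}\frac{t^{ik-1}e^{-t}}{(ik-1)!},\qquad \int e^{-zt}\,dG=\frac{1-q}{(1+z)^k-q}.$$

**Theorem 4.** *There is an absolute constant $C$ such that for all $k\ge3$,*

1. $1+\varepsilon(k,N)\ge e^{k^2/(1056N)}\big/(32\sqrt N)$ *for all $N\ge k$;*
2. $\varepsilon(k,N)\ge\Delta(k,N)\ge e^{-C(1+N/k^2)}$ *for all $N\ge1$.*

By Corollary 1, a model in which the ring timer beats $\mathrm{Erl}_N$ by some factor is one in which it beats every acyclic $N$-phase timer by that factor.

*Proof.* **Part 1.** Let $h$ be the density of an $\mathrm{Erl}_N$-mixture with $g\le h\le(1+\varepsilon)g$. Put $j=\lceil32N/k\rceil$, $t=jk-1$ and $t_\pm=t\pm k/2$. By (2), $h(t)/t^{N-1}$ is log-convex. As $k/(2t)\le1/j$, we get

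$$h(t)\le(1-j^{-2})^{-N/2}\sqrt{h(t_-)h(t_+)}\le e^{N/j^2}\sqrt{h(t_-)h(t_+)}.$$

Stirling's bound for the term $i=j$ gives $g(t)\ge(1-q)q^{j-1}/(e\sqrt{jk})$. All integers $ik-1$ are at distance at least $k/2$ from $t_\pm$. A Poisson variable with mean $\mu$ deviates from its mean by at least $y$ with probability at most $2e^{-y^2/(2(\mu+y))}$. Hence $g(t_\pm)\le2(1-q)e^{-k/(16j)}$, and

$$1+\varepsilon\ \ge\ \frac{q^{j-1}}{2e\sqrt{jk}}\exp\Big(\frac{k}{16j}-\frac N{j^2}\Big).$$

Now use $32N/k\le j\le33N/k$, let $q\to1$, and apply Theorem 1.

**Part 2.** Write $q=\rho^k$ and $\omega=e^{2\pi\mathrm i/k}$. The Laplace transform of $G$ has simple poles at $\rho\omega^j-1$ for $0\le j<k$. All residues have modulus

$$R=\frac{1-\rho^k}{k\rho^{k-1}}\ge1-\rho.$$

For an integer $r\ge1$ and a complex $z$ with $x=\operatorname{Re}z>0$, let $\varphi(t)=t^re^{-zt}/r!$. Then $|\varphi|\le x^{-r}$. Put $\ell_j=|1+z-\rho\omega^j|$. Differentiating the partial fraction expansion $r$ times gives

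$$\Big|\int\varphi\,dG\Big|\ge\frac{R}{2\ell_1^{r+1}}\qquad\text{provided that}\qquad\sum_{j\ne1}(\ell_1/\ell_j)^{r+1}\le\tfrac12.\tag{3}$$

For the Erlang distribution with $N$ phases of rate $\lambda$, the integral of $\varphi$ has modulus

$$\binom{N+r-1}{r}\frac{\lambda^N}{|\lambda+z|^{N+r}}\le\binom{N+r}{r}^{1/2}|z|^{-r},$$

because $|\lambda+z|^{2(N+r)}\ge(\lambda^2+|z|^2)^{N+r}\ge\binom{N+r}r\lambda^{2N}|z|^{2r}$.

Let $H$ be an $\mathrm{Erl}_N$-mixture with $\eta=\|G-H\|\le1$, so that its mass is at most $2$. Suppose that $\ell_1/|z|<\gamma<1$, and put $u=(\ell_1/(\gamma|z|))^2$. Since $\binom{N+r}ru^r(1-u)^N\le1$, the two estimates give, under the proviso in (3),

$$\frac R{2\ell_1}\le2(1-u)^{-N/2}\gamma^r+\eta\,(\ell_1/x)^r.\tag{4}$$

For $k\ge30$, choose $\rho=1-k^{-2}$, $z=k^{-2}+\mathrm i\rho\sin(2\pi/k)$ and $\gamma=1/2$. Then $\ell_1\le22/k^2$, $|z|\ge3/k$ and $u\le216/k^2\le1/2$. If $j$ has cyclic distance $l\ge1$ from $1$, then $\ell_j\ge3l/k-\ell_1\ge2l/k$. So the sum in (3) is at most $2\sum_l(11/(kl))^2\le1/2$. Inequality (4) yields

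$$\tfrac1{44}\le2^{1-r}e^{216N/k^2}+22^r\eta.$$

With $r=\lceil8+312N/k^2\rceil$ we obtain $\eta\ge22^{-r}/88$.

For $3\le k<30$, use the ring with three phases, $\rho=1/2$ and $z=1+10\mathrm i$. Then $\ell_1<|z|<\min(\ell_0,\ell_2)$. Fix $\gamma\in(\ell_1/|z|,1)$ and let $r$ be a sufficiently large constant multiple of $N$. The proviso in (3) holds, and the first term on the right of (4) is at most $R/(4\ell_1)$. Hence $\eta\ge e^{-O(N)}$, which suffices because $k$ is bounded. ∎

Theorems 2 and 4 show that, for $k\ge3$ and $\varepsilon\le2^{-k}$, the least $N$ with $\varepsilon(k,N)\le\varepsilon$ is $\Theta(k^2\log(1/\varepsilon))$.

**Remaining gaps.** We do not know whether the condition $N\ge Ck^3$ in Theorem 2 can be weakened to $N\ge Ck^2$, or whether Theorem 3 already holds with $K=k$.

## A Structure of phase-type densities

Throughout the appendices, $\kappa\ge2$ is an integer and $\vartheta=t\,\frac{d}{dt}$. Let $\mathcal Y_\kappa$ be the cone of smooth functions $f\ge0$ on $(0,\infty)$ such that

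$$(a_1-\vartheta)\cdots(a_m-\vartheta)f\ge0\qquad\text{whenever } a_1,\dots,a_m>0\text{ and }\sum_i\frac1{a_i}\le\frac1\kappa.$$

These cones grow with $\kappa$. The case $m=1$ shows that $f(t)/t^\kappa$ is non-increasing for $f\in\mathcal Y_\kappa$.

Call a square matrix *admissible* if its off-diagonal entries are non-negative and its eigenvalues have non-positive real parts. A $k$-phase density is a non-negative combination of entries of $e^{tQ}$ for an admissible $Q$ of size at most $k$. Each such entry is either identically zero or positive on $(0,\infty)$.

The first lemma extends the steepest increase theorem to higher derivatives.

**Lemma 1.** *If $Q$ is admissible of size at most $\kappa$, then every entry of $e^{tQ}$ belongs to $\mathcal Y_\kappa$.*

*Proof.* We first put the steepest increase theorem into matrix form. For $\delta>0$ and a positive vector $v$, the vector $h=(\delta I-Q)^{-1}v$ is positive. The matrix $\operatorname{diag}(h)^{-1}(Q-\delta I)\operatorname{diag}(h)$ describes a transient chain with absorption rates $v_i/h_i$. Its absorption density from state $i$ is $e^{-\delta t}(e^{tQ}v)_i/h_i$. Apply the theorem, let $\delta\to0$, and let $v$ tend to a unit vector. With $X=-tQ$, we obtain

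$$(\kappa-1+X)e^{-X}\ge0\qquad\text{for all }t>0.\tag{5}$$

The operators $a_i-\vartheta$ commute, so assume $a_1\le\dots\le a_m$. Then $i/a_i\le1/\kappa$, and therefore

$$c_i:=a_i-i+1\ge a_i(\kappa-1)/\kappa.$$

Thus the numbers $s_i=(\kappa-1)/c_i$ have sum at most $1$. For $J\subseteq\{1,\dots,m\}$, define

$$M_J=\prod_{i\in J}(c_i+X)\cdot e^{-X}=\prod_{i\in J}\big[(c_i+X)e^{-s_iX}\big]\cdot e^{-(1-\sum_{i\in J}s_i)X}.$$

Each bracket is non-negative by (5) at time $s_it$, so $M_J\ge0$. Since $\vartheta X=X$, for $J\subseteq\{1,\dots,j-1\}$ we have

$$(a_j-\vartheta)M_J=M_{J\cup\{j\}}+(j-1-|J|)\,M_J+\sum_{i\in J}c_iM_{J\setminus\{i\}}.$$

By induction on $j$, the matrix $(a_j-\vartheta)\cdots(a_1-\vartheta)e^{tQ}$ is a non-negative combination of the $M_J$ with $J\subseteq\{1,\dots,j\}$. ∎

Call $f\in\mathcal Y_\kappa$ *$\kappa$-tame* if it is positive on $(0,\infty)$, extends to an entire function, and satisfies $f(s)\le e^\kappa f(t)$ for $0<s\le t$. Such a function is also $\kappa'$-tame for $\kappa'\ge\kappa$, and

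$$f(xt)\le e^\kappa\max(1,x^\kappa)\,f(t)\qquad(x,t>0).\tag{6}$$

**Lemma 2.** *Every $k$-phase density is a finite sum of functions $e^{-\lambda t}f(t)$ with $\lambda\ge0$ and $2k$-tame $f$.*

*Proof.* We prove this for the entries of $e^{tQ}$, by induction on the size $k$ of the admissible matrix $Q$. After extracting a factor $e^{-\lambda t}$, we may assume that the largest real part of an eigenvalue is $0$. Then the block of some strongly connected component has Perron eigenvalue $0$. Conjugating it by the diagonal matrix of its Perron vector gives an irreducible generator $\bar Q$. Choose a state $x$ with stationary probability at least $1/k$ for $\bar Q$, and put $p(t)=e^{tQ}(x,x)=e^{t\bar Q}(x,x)$. We claim that

$$e^{1-k}\le p(t)\le1.\tag{7}$$

The lower bound is Bloomfield's inequality [6]. To prove it, let $P=I+\delta\bar Q$ for small $\delta>0$, and let $T$ be the first return time to $x$ under $P$. The renewal equation $P^n(x,x)=\sum_{j=1}^n\Pr(T=j)P^{n-j}(x,x)$ gives, by induction,

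$$P^n(x,x)\ge\prod_{j=1}^n\Pr(T\le j).$$

Here $\Pr(T>j)\le\delta|\bar Q(x,x)|$ for $j\ge1$, and $\sum_{j\ge1}\Pr(T>j)=\mathbb ET-1\le k-1$. Hence

$$P^n(x,x)\ge\exp\Big(-\frac{k-1}{1-\delta|\bar Q(x,x)|}\Big).$$

As $p(t)$ is a Poisson average of these numbers, letting $\delta\to0$ proves (7).

Let $Q'$ be the admissible matrix obtained from $Q$ by deleting $x$. Decomposing paths at their first and last visits to $x$ gives, for $i,j\ne x$,

$$e^{tQ}(i,j)=e^{tQ'}(i,j)+f(t),\qquad f=u*p*v,$$

where $u(t)=\sum_{y\neq x}e^{tQ'}(i,y)Q(y,x)$ and $v(t)=\sum_{y\neq x}Q(x,y)e^{tQ'}(y,j)$. If $i=x$ we omit $u$, and if $j=x$ we omit $v$. In either case the first summand is absent. Otherwise it is covered by the induction hypothesis.

In all cases $f=p*\nu$ for a non-negative measure $\nu$ on $[0,\infty)$. By (7), for $s\le t$,

$$f(s)\le\nu[0,s]\le\nu[0,t]\le e^{k-1}f(t).$$

Finally, $f$ is an entry of the exponential of $t\begin{pmatrix}Q'&B\\0&Q\end{pmatrix}$, where $B(y,x)=Q(y,x)$ and the other columns of $B$ vanish. This block matrix is admissible of size $2k-1$. By Lemma 1, $f$ is zero or $2k$-tame. ∎

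**Lemma 3.** *Let $f\in\mathcal Y_\kappa$, let $m\ge2$ be an integer, and put $a=\kappa m$ and $h(t)=t^{-a}f(t)$. Then $(-1)^jh^{(j)}\ge0$ for $0\le j\le m$, and*

$$h(t)=\frac1{(m-1)!}\int_0^\infty(y-t)_+^{m-1}\,|h^{(m)}(y)|\,dy.$$

*In particular, $f(t)=\int b(t/y)\,\mu(dy)$ for a non-negative measure $\mu$, where $b(x)=x^a(1-x)_+^{m-1}$.*

*Proof.* We have $(-1)^jh^{(j)}=t^{-a-j}\prod_{i=0}^{j-1}(a+i-\vartheta)f$, which is non-negative because $j/a\le1/\kappa$. Since $a>\kappa$, the function $h$ tends to $0$ at infinity. So does each $h^{(j)}$ with $1\le j<m$, being monotone and integrable at infinity. Integrating $m$ times gives the formula, which is Williamson's representation [15]. ∎

## B Proof of Theorem 2

We first approximate the kernel $b$ of Lemma 3. Put

$$D=e^{80},\qquad p=\kappa+1,\qquad E(x)=\min(x^p,x^{-p}),\qquad\beta=\int_0^1b(u)u^{p-1}\,du.$$

**Lemma 4.** *If $m\ge2$ and $N\ge2D\kappa^2m$, there is a function $\tilde b$ such that $\tilde b(x)/x^{N-1}$ is completely monotone and*

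$$|b(x)-\tilde b(x)|\le\tfrac\kappa2\,e^{-m}\beta\,E(x)\qquad(x>0).$$

*Proof.* Let $r=m-1$ and $L=N-1-a$, so that $L\ge D\kappa^2m$. Write $\gamma_\nu(\lambda)=\lambda^{\nu-1}e^{-\lambda}/\Gamma(\nu)$. Expanding $(1-x)^r$ gives

$$x^{-L}(1-x)^r=\int_0^\infty e^{-\lambda x}w(\lambda)\,d\lambda,\qquad w(\lambda)=(-1)^re^\lambda\gamma_L^{(r)}(\lambda).$$

By Rodrigues' formula [14], $w$ is a positive multiple of $\lambda^{\alpha}$ times the monic Laguerre polynomial of degree $r$ and parameter $\alpha=L-1-r$. By the three-term recurrence, the zeros of this polynomial are the eigenvalues of a symmetric tridiagonal matrix. Its diagonal entries are $2j+\alpha+1\le L+r$ for $0\le j<r$. Its off-diagonal entries are $\sqrt{j(j+\alpha)}\le\sqrt{rL}$ for $1\le j<r$. Hence $w\ge0$ beyond $\lambda_0=L+3\sqrt{mL}$. Define

$$\tilde b(x)=x^{N-1}\int_{\lambda_0}^\infty e^{-\lambda x}w(\lambda)\,d\lambda.$$

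Up to sign, $b(x)-\tilde b(x)$ is the integral of $x^{N-1}e^{-\lambda x}w(\lambda)$ over $\lambda\le\lambda_0$ if $x\le1$, and over $\lambda\ge\lambda_0$ if $x>1$. In both cases $e^{-\lambda x}\le e^{-\lambda}e^{\lambda_0(1-x)}$. Therefore

$$|b(x)-\tilde b(x)|\le x^{N-1}e^{\lambda_0(1-x)}\,\|\gamma_L^{(r)}\|.\tag{8}$$

The density $\gamma_L$ is the $r$-fold convolution of $\gamma_\nu$ with $\nu=L/r\ge3$. By unimodality and Stirling's bound,

$$\|\gamma_\nu'\|=2\max\gamma_\nu\le\frac2{\sqrt{2\pi(\nu-1)}}\le\nu^{-1/2}.$$

Differentiating each factor of the convolution once gives $\|\gamma_L^{(r)}\|\le(\kappa\sqrt D)^{-r}$.

Next write $N-1\pm p=\lambda_0+y$. Since $a+p\le2\kappa m\le\sqrt{mL}$, we have $|y|\le4\sqrt{mL}<\lambda_0$. Thus

$$\sup_{x>0}x^{\lambda_0+y}e^{\lambda_0(1-x)}=(1+y/\lambda_0)^{\lambda_0+y}e^{-y}\le e^{y^2/\lambda_0}\le e^{16m}.$$

Using both signs, we get $x^{N-1}e^{\lambda_0(1-x)}\le e^{16m}E(x)$.

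Finally, the beta integral gives

$$\frac1\beta=\frac{(a+p)\cdots(a+p+r)}{r!}\le\frac{(2\kappa m)^m}{(m-1)!}\le m(2e\kappa)^m.$$

So (8) is at most $\kappa m(2e^{17})^mD^{-r/2}\beta E(x)$. The claim follows from $D^{-r/2}\le e^{-20m}$ and $2m\,2^m\le e^{2m}$. ∎

For $f=\int b(\cdot/y)\,\mu(dy)$ as in Lemma 3, put $\tilde f=\int\tilde b(\cdot/y)\,\mu(dy)$. Then $\tilde f(t)/t^{N-1}$ is the Laplace transform of a non-negative measure.

**The bound on $\Delta$.** Let $g$ be a $k$-phase density, $\kappa=k$ and $m=\lfloor N/(2Dk^2)\rfloor$. By Lemma 1, $g\in\mathcal Y_\kappa$. Suppose that $m\ge2$. Since $\int E\le2/\kappa$ and $\beta\le\|b\|$, Lemma 4 gives $\|b-\tilde b\|\le e^{-m}\|b\|$. Integrating over $\mu$ yields $\|g-\tilde g\|\le e^{-m}$. If $m<2$, we use the trivial bound $\Delta\le1$. In both cases $\Delta(k,N)\le e^{2-N/(2Dk^2)}$.

**The bound on $\varepsilon$.** Let $\kappa=2k$ and $m=\lfloor N/(2D\kappa^2)\rfloor$. If $N\ge Ck^3$ with $C$ large, then $m\ge4\kappa$. Let $f$ be $\kappa$-tame. Since $E(x/u)\ge u^pE(x)$ for $0<u\le1$,

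$$\int_0^\infty b(x/\sigma)E(\sigma)\frac{d\sigma}\sigma=\int_0^1b(u)E(x/u)\frac{du}u\ge\beta E(x).$$

Substitute $x=t/y$, integrate over $\mu$, and use (6):

$$\beta\int E(t/y)\,\mu(dy)\le\int_0^\infty f(t/\sigma)E(\sigma)\frac{d\sigma}\sigma\le2e^\kappa f(t).$$

Lemma 4 now gives $|f-\tilde f|\le\eta f$ with $\eta=\kappa e^{\kappa-m}\le e^{-m/2}$.

Write a $k$-phase density as $g=\sum_ie^{-\lambda_it}f_i$ by Lemma 2, and put $h=(1-\eta)^{-1}\sum_ie^{-\lambda_it}\tilde f_i$. Then $g\le h\le(1+4\eta)g$, and by (2), $h$ is the density of an $\mathrm{Erl}_N$-mixture. By Theorem 1,

$$\varepsilon(k,N)\le4\eta\le e^{-m/4}\le e^{-N/(64Dk^2)}.\qquad∎$$

## C Proof of Theorem 3

We need two estimates for tame functions near the real axis.

**Lemma 5.** *Let $f$ be $\kappa$-tame, $t>0$, $w\in\mathbb C$ and $C_1=24e^6$. Then*

1. $|f(t(1+w))|\le2e^\kappa f(t)$ *if* $|w|\le1/(24\kappa)$;
2. $|f(t(1+w))-f(t)|\le C_1\kappa^2|w|\,f(t)$ *if* $|w|\le1/(24\kappa^2)$.

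*Proof.* Let $0<\delta\le1/(4\kappa)$ and $m\ge1$. Put $a=2\kappa m$ and $h(t)=t^{-a}f(t)$. By Lemma 3, the derivatives of $h$ alternate in sign up to order $2m\ge m+1$. Taylor's theorem therefore gives

$$\sum_{j=0}^m|h^{(j)}(t)|\frac{(\delta t)^j}{j!}\le h((1-\delta)t).$$

So the coefficient $c_m$ of $w^m$ in $f(t(1+w))=t^a(1+w)^ah(t(1+w))$ satisfies

$$|c_m|\delta^m\le\Big(\frac{1+\delta}{1-\delta}\Big)^{2\kappa m}f((1-\delta)t)\le3^mf((1-\delta)t).$$

Summing over $m\ge1$, we obtain

$$|f(t(1+w))-f(t)|\le\frac{6|w|}\delta\,f((1-\delta)t)\qquad\text{for }|w|\le\delta/6.\tag{9}$$

The first claim follows by taking $\delta=1/(4\kappa)$.

For the second claim, apply Lemma 3 with $m=\kappa+1$ and $h(t)=t^{-\kappa m}f(t)$. Then $h^{1/\kappa}$ is a weighted $L^\kappa$ norm of $y\mapsto(y-t)_+$, so it is convex in $t$ by Minkowski's inequality. For $\delta_0=1/(2m)$, tameness gives

$$h((1-\delta_0)t)^{1/\kappa}\le e(1-\delta_0)^{-m}h(t)^{1/\kappa}\le2e\,h(t)^{1/\kappa}.$$

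For $\delta=\delta_0/\kappa$, convexity yields $h((1-\delta)t)\le(1+2e/\kappa)^\kappa h(t)$. Hence $f((1-\delta)t)\le e^6f(t)$. Since $1/(4\kappa^2)\le\delta\le1/(4\kappa)$, the claim follows from (9). ∎

**Lemma 6.** *There is an absolute integer constant $C_2$ with the following property. If $f$ is $\kappa$-tame, $K\ge48\kappa$ and $n=C_2\kappa^5$, then $s^{-n}f(s^{1/K})$ is completely monotone.*

*Proof.* The function $\Psi(s)=f(s^{1/K})$ is analytic for $\operatorname{Re}s>0$. There, the argument of $s^{1/K}$ is at most $\pi/(2K)\le1/(24\kappa)$ in absolute value. By Lemma 5(1) and the monotonicity of $f(t)/t^\kappa$,

$$|\Psi(s)|\le2e^\kappa\Psi(|s|)\le2e^\kappa\,\frac{|s|}\sigma\,\Psi(\sigma)\qquad\text{for }\operatorname{Re}s\ge\sigma>0.\tag{10}$$

So $s^{-n}\Psi(s)$ is $O(|s|^{-2})$ in each such half-plane. It is therefore the Laplace transform of the real function

$$\phi(y)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=\sigma}e^{sy}s^{-n}\Psi(s)\,ds,$$

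which does not depend on $\sigma$. We show that $\phi(y)>0$ for $y>0$. Choose $\sigma=n/y$ and substitute $s=\sigma(1+\mathrm iv)$. Then $\phi(y)$ is a positive multiple of

$$\int_{\mathbb R}e^{\mathrm inv}(1+\mathrm iv)^{-n}R(v)\,dv,\qquad R(v)=\frac{\Psi(\sigma(1+\mathrm iv))}{\Psi(\sigma)}.$$

With $R$ replaced by $1$, the integral equals $2\pi n^ne^{-n}/n!>2/\sqrt n$. It remains to bound the error $\int(1+v^2)^{-n/2}|R(v)-1|\,dv$. Put $v_0=1/(4C_1\kappa^2)$.

For $|v|\le v_0$ we have $|(1+\mathrm iv)^{1/K}-1|\le|v|$, so Lemma 5(2) gives $|R(v)-1|\le1/4$. This range contributes at most

$$\frac14\int_{\mathbb R}\frac{dv}{1+nv^2/2}<\frac{1.2}{\sqrt n}.$$

For $|v|>v_0$, (10) gives $|R(v)-1|\le3e^\kappa\sqrt{1+v^2}$. This range contributes at most

$$3\pi e^\kappa(1+v_0^2)^{-(n-3)/2}\le3\pi\exp\Big(\kappa-\frac{C_2\kappa}{128C_1^2}\Big).$$

If $C_2$ is large enough, this is below $0.8/\sqrt n$ for all $\kappa\ge2$. The total error is then below $2/\sqrt n$. ∎

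**The upper bound.** Let $\kappa=2k$, $n=C_2(3\kappa)^5$, and

$$K\ge\max\{144\kappa,\ 1+4\kappa(1+\ln n)\}.$$

The right-hand side is $O(k\ln k)$. For $\lambda\ge0$, the function $e^{-\lambda s^{1/K}}$ is completely monotone. By (2) and Lemma 2, it thus suffices to show that

$$\psi(s)=s^{1/K-1}f(s^{1/K})$$

is completely monotone for every $\kappa$-tame $f$.

Put $a_j=jK-1$, $f_0=f$ and $f_j=(1-\vartheta/a_j)f_{j-1}$. The chain rule shows that $(-1)^j\psi^{(j)}(s)$ is a positive multiple of $s^{1/K-1-j}f_j(s^{1/K})$. By the choice of $K$,

$$\sum_{j=1}^n\frac1{a_j}\le\frac{1+\ln n}{K-1}\le\frac1{4\kappa}.$$

Hence $f_j\in\mathcal Y_{2\kappa}$ for $j\le n$. In particular, the first $n$ derivatives of $\psi$ have the required signs.

We next show that the entire function $f_n$ is $3\kappa$-tame. We have

$$(t^{-a_j}f_{j-1})'=-a_jt^{-a_j-1}f_j,$$

and $t^{-a_j}f_{j-1}(t)\to0$ at infinity because $a_j\ge4\kappa$. Integrating these identities one after another gives

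$$f(t)=\mathbb E\,f_n(te^Z),\qquad Z=\sum_{j=1}^nE_j/a_j,$$

with independent standard exponentials $E_j$. Since $f_n(t)/t^{2\kappa}$ is non-increasing,

$$f(t)\le f_n(t)\,\mathbb Ee^{2\kappa Z}=f_n(t)\prod_{j=1}^n(1-2\kappa/a_j)^{-1}\le2f_n(t).$$

In particular, $f_n$ is positive. For a bound in the other direction, put $z=1/(2\kappa)$. Markov's inequality gives $\Pr(Z\le z)\ge1/2$, and on this event $f_n(te^z)\le e\,f_n(te^Z)$. Thus $f_n(te^z)\le2e\,f(t)$. For $s\le t$ we conclude that

$$f_n(s)\le2e\,f(se^{-z})\le2e^{\kappa+1}f(t)\le4e^{\kappa+1}f_n(t)\le e^{3\kappa}f_n(t).$$

By Lemma 6 with $3\kappa$ in place of $\kappa$, the function $s^{-n}f_n(s^{1/K})$ is completely monotone. Multiplying by the completely monotone function $s^{1/K-1}$ shows that $(-1)^n\psi^{(n)}$ is completely monotone. So all remaining derivatives of $\psi$ also have the required signs. Every $k$-phase distribution is therefore a $\mathrm{Wei}_K$-mixture, and Theorem 1 applies with $\varepsilon=0$.

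**The lower bound.** By (2), the density of any $\mathrm{Wei}_K$-mixture is at least a positive multiple of $t^{K-1}$ on $(0,1]$. An Erlang density with $k$ phases is $O(t^{k-1})$. If $K<k$, no constant multiple of the latter dominates the former, so Theorem 1 excludes every finite loss. ∎
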